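# Identifying Networks from Rank-Dependent Peer Effects under Smooth Correlated Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether outcomes alone reveal who influences whom in the rank-dependent peer effects model of Herstad, Houndetoungan and Shin. The researcher sees repeated draws of outcomes on a fixed network, but no links, covariates or instruments. Unobserved types may be dependent in any way, provided their joint density is continuously differentiable and constant on no line segment. For stable coefficients outside an explicit finite union of hyperplanes, the peer group of everyone with at least two peers is identified, on every directed network. If the effect of a sole peer is also positive, we determine exactly when these individuals' coefficients are identified. In the linear-in-means model, the same data identify neither links nor coefficients. When the density has $s\ge2$ bounded derivatives, a kernel estimator recovers these peer groups and, under a friends-of-friends condition, the coefficients at rate $m^{-(s-1)/(2s+1)}$ from $m$ draws. This rate is optimal for complete groups.

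## 1. Introduction

People who influence one another behave alike, but so do people who share circumstances. Manski (1993) showed how hard it is to separate these explanations, and concluded that reference groups must be specified before the analysis begins. Later work recovers unobserved networks from the response of outcomes to exogenous covariates (de Paula, Rasul and Souza, 2025). Linear models need some such input. If unobservables may be freely correlated, every network fits the distribution of outcomes equally well.

Herstad, Houndetoungan and Shin (2026), henceforth HHS, let the influence of a peer depend on that peer's rank in the peer group. They assume an observed, exogenous network and build instruments from covariates. We ask whether rank dependence makes these inputs unnecessary: does the distribution of outcomes by itself reveal the network and the peer effects?

The information comes from ties. When one person overtakes another, their weights are exchanged in the equation of everybody who names both, and in no other equation. This leaves a jump or a kink in the density of outcomes, which smooth correlated effects cannot imitate. Each tie therefore supplies its own exclusion restrictions.

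Our main contribution is to identify the network. Suppose that the coefficients satisfy the stability condition of HHS, and that the density of types is continuously differentiable and constant on no segment. Suppose also that one alternating binomial sum of the coefficients is nonzero for each group size above one. Then, on every directed network, the peer group of everyone with at least two peers is identified (Theorem 1). The restriction to at least two peers cannot be dropped.

Our second contribution concerns the coefficients. Under the same assumptions and a positive effect of a sole peer, Theorem 2 gives a necessary and sufficient condition for their identification at each group size above one. Among connected undirected networks with at least three members, only stars fail. If everybody has the same number of peers, any departure from equal weights suffices. This includes a complete group of fixed size, the setting of the reflection problem. With more smoothness, Theorem 3 gives an estimator whose rate is that of a one-dimensional density derivative, and a matching lower bound for complete groups.

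Existing work on rank and quantile peer effects uses an observed network and instruments (HHS; Tchuente, 2026; Wang et al., 2026). Results for unobserved links use exogenous covariates (de Paula, Rasul and Souza, 2025; Lewbel, Qu and Tang, 2023). Results without covariates restrict the dependence among errors (Shimizu et al., 2006; Graham, 2008; Rose, 2017). Contrasting a structural kink with smooth unobservables is the idea of regression kink designs (Card et al., 2015).

Technically, the closest results identify piecewise affine systems up to an affine transformation. Kivva et al. (2022) do so for Gaussian mixture latent variables, and Duffy and Mavroeidis (2026) use variation in predetermined variables. Our preliminary Lemma 1 is a result of this type. Those papers need further restrictions to remove the remaining transformation, and in a peer effects model that transformation is the whole problem of correlated effects. We show that anonymous, rank-dependent responses remove it.

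Section 2 sets out the model, Section 3 states the results, and Section 4 concludes. The Appendix contains the proofs.

## 2. Model

There are $n\ge3$ individuals. Individual $i$ has peer group $N_i\subseteq\{1,\dots,n\}\setminus\{i\}$, of size $d_i$. Links may be directed. For a set $T$ and a vector $b\in\mathbb R^{|T|}$, define the function
$$\phi(b,T):\ y\mapsto\sum_{k=1}^{|T|}b_k\,y_{(k:T)},$$
where $y_{(k:T)}$ is the $k$-th smallest of the outcomes in $T$. Write $\beta_d=(\beta_{1,d},\dots,\beta_{d,d})$ and $\phi_i=\phi(\beta_{d_i},N_i)$. The model of HHS is
$$y_i=\phi_i(y)+\alpha_i,\qquad i=1,\dots,n.\tag{1}$$
The type $\alpha_i$ absorbs covariates, contextual effects, common shocks and errors. With $F_i(y)=y_i-\phi_i(y)$, the model reads $F(y)=\alpha$. Conditions on $\beta_d$ refer only to sizes $d$ that occur in the network.

**Assumption 1 (Stability).** $\|\beta_d\|_1<1$ for every $d$.

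Order statistics are 1-Lipschitz in the sup norm, so $F$ is a bijection by the contraction principle (HHS, Proposition 1).

**Assumption 2 (Smooth Types).** The vector $\alpha$ has a continuously differentiable density $f$ on $\mathbb R^n$ that is constant on no nondegenerate line segment.

For example, let $\alpha=\zeta+\varepsilon$, where $\zeta$ has any joint distribution and $\varepsilon$ is an independent nondegenerate normal vector. Then $f$ is positive, real analytic and vanishes at infinity, so Assumption 2 holds. The distribution of $\zeta$ may depend on the network in any way.

The researcher observes independent draws $y^1,\dots,y^m$ of the outcome vector, with the network held fixed.

### 2.1 The Order of a Peer Effect

A *chamber* is the set of $y$ with a given strict ordering. Let $\mathcal P$ be the space of continuous functions that are linear on each chamber. Such a function is determined by its values at the indicator vectors $\mathbf 1_S$. The function $\min_S(y)=\min_{j\in S}y_j$ takes the value $1\{S\subseteq S'\}$ at $\mathbf 1_{S'}$. By triangularity, the functions $\min_S$, $S\neq\emptyset$, form a basis of $\mathcal P$. This is the Möbius representation of the Choquet integral (see Grabisch, 1997).

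Let $U_r(T)$ be the average of $\min_S$ over the $r$-element subsets of $T$, with $U_r(T)=0$ if $r>|T|$. By symmetry, these functions span the space $\mathcal S(T)$ of all $\phi(b,T)$. Möbius inversion gives, for $|T|=d$,
$$\phi(\beta_d,T)=\sum_{r=1}^d\theta_{r,d}\,U_r(T),\qquad \theta_{d,d}=\Delta_d:=\sum_{k=1}^d(-1)^{k-1}\binom{d-1}{k-1}\beta_{k,d}.$$
The *order* of size $d$, and of an individual with $d$ peers, is the largest $r$ with $\theta_{r,d}\ne0$, or zero if there is none. It is at least two exactly when the entries of $\beta_d$ are not all equal.

**Assumption 3 (Separated Orders).** Every size $d\ge2$ has order at least two, and different sizes $d\geq 2$ have different orders.

Assumption 3 holds whenever $\Delta_d\neq0$ for all $d\ge2$, and so outside finitely many hyperplanes. It holds for nonzero effects of the minimum or the maximum. If everyone has the same number of peers, it only requires unequal weights.

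In the three-quantile model of HHS, with coefficients $\beta^1,\beta^2,\beta^3$ on the minimum, median and maximum,
$$\Delta_{2k}=\beta^1-\beta^3,\qquad \Delta_{2k+1}=\beta^1+\beta^3+(-1)^k\tbinom{2k}{k}\beta^2 .$$

A *structure* consists of a network, coefficients and a type density. A feature is *identified* if it is shared by all structures that satisfy Assumptions 1–3 and generate the true distribution of $y$.

## 3. Identification and Estimation

### 3.1 What Ties Reveal

A *wall* $w$ is the set of $y$ with a given ordering in which exactly one pair $j,k$ is tied. It is open in the hyperplane $H_w=\{y_j=y_k\}$ and separates two chambers. Put $t(y)=y_j-y_k$. On these two chambers, every $G\in\mathcal P$ can be written as
$$G(y)=G^w(y)+\kappa_w(G)\,|t(y)|,$$
where $G^w$ is the average of its two linear pieces and $\kappa_w(G)$ is a scalar.

In particular, $F(y)=M_wy-u_w|t(y)|$ there. If $j$ and $k$ are both peers of $i$ and hold ranks $r$ and $r+1$ in $N_i$, then $u_{w,i}=(\beta_{r+1,d_i}-\beta_{r,d_i})/2$. Otherwise $u_{w,i}=0$. The matrix $I-M_w$ has absolute row sums below one, so we can define the *kink vector*
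$$v_w=M_w^{-1}u_w .$$
It is the equilibrium response, in the averaged linear system, to a shock received only by those who name both $j$ and $k$.

Let $V$ be the linear span of $F_1,\dots,F_n$. A *candidate equation* for $i$ is a function $y_i-\phi(b,T)$ with $i\notin T$ and $\|b\|_1<1$. It is *admissible* if it belongs to $V$. Candidate equations may have individual-specific coefficients and need not satisfy Assumption 3.

**Lemma 1.** *Suppose that Assumptions 1 and 2 hold.*

**a.** *The distribution of $y$ determines every $v_w$.*

**b.** *A function $G\in\mathcal P$ belongs to $V$ if and only if*
$$G^w(v_w)+\kappa_w(G)=0\quad\text{for every wall }w.\tag{2}$$

**c.** *A system of candidate equations, one per individual, generates the distribution of $y$ from some continuously differentiable type density if and only if each equation is admissible.*

*Proof.* In Appendix A.1.

To illustrate, take a complete group of three, with weight $\beta_L$ on the lower peer and $\beta_H\neq\beta_L$ on the higher. On the wall $y_1=y_2<y_3$, only individual 3 receives the shock. Hence $v_1=v_2=\beta_Lv_1+\beta_Hv_3$ with $v_3\ne0$, and $v_1/v_3=\beta_H/(1-\beta_L)$. The wall $y_3<y_1=y_2$ likewise gives $\beta_L/(1-\beta_H)$. These two ratios determine both weights. Ties thus reveal the level of peer effects as well as their differences across ranks.

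### 3.2 Identification of the Network

Lemma 1 allows any linear combination of the true equations. The next theorem shows that no stable combination of the required form can drop a link of an individual with at least two peers.

**Theorem 1.** *Suppose that Assumptions 1–3 hold, and let $d_i\ge2$.*

**a.** *If $y_i-\phi(b,T)$ is admissible, then $N_i\subseteq T$.*

**b.** *The set of individuals with at least two peers is identified, and so is the peer group of each of them.*

**c.** *If nobody has exactly one peer and $i$ lies on a directed cycle, then $F_i$ is the only admissible equation for $i$.*

*Proof.* In Appendix A.2.

Parts a and b place no condition on the network. It may be dense or disconnected, and peer groups may coincide or be nested.

A single link need not be identified. Suppose that $i$ names only $j$, and that a third individual $j'$ has $N_{j'}=N_j$. Then $F_i+\beta_{1,1}(F_j-F_{j'})=y_i-\beta_{1,1}y_{j'}$, so $i$ could equally well name $j'$.

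### 3.3 Identification of the Coefficients

Given $N_i$, the coefficients in equation $i$ can move only in the directions
$$D_i=\{b\in\mathbb R^{d_i}:\phi(b,N_i)\in V\}.$$
To describe them, start from an individual $\ell$ and follow links for as long as the current individual has exactly one peer. If this stops after $\rho_\ell\ge0$ steps at an individual $k(\ell)$ with at least two peers, put $N^*_\ell=N_{k(\ell)}$. Otherwise put $N^*_\ell=\emptyset$. Call $i$, with $d_i\ge2$, *reflected* if either

1. $N^*_\ell\in\{\emptyset,N_i\}$ for every $\ell\in N_i$; or
2. the sets $N^*_\ell$, $\ell\in N_i$, are the $d_i$ subsets of $N_i$ of size $d_i-1$, and the numbers $\rho_\ell$ are equal.

If nobody has exactly one peer, this says that $i$'s peers either name nobody or form a complete group with no outgoing links. For reflected $i$, the function
$$\Gamma_i=\sum_{\ell\in N_i}y_\ell-\sum_{\ell\in N_i:\,N^*_\ell\ne\emptyset}\beta_{1,1}^{\rho_\ell}\,\phi_{k(\ell)}\tag{3}$$
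is a symmetric function of the outcomes in $N_i$. It therefore equals $\phi(\gamma_i,N_i)$ for a vector $\gamma_i$.

**Theorem 2.** *Suppose that Assumptions 1–3 hold, and that $\beta_{1,1}>0$ if somebody has exactly one peer. Let $d\ge2$ be a size that occurs.*

**a.** *The vector $\beta_d$ is identified if some $i$ with $d_i=d$ has a peer $j$ with $d_j\ge2$ and $N_j\not\subseteq N_i$.*

**b.** *Suppose also that $\Delta_{d'}\ne0$ for all sizes $d'\ge2$. Then $\beta_d$ fails to be identified if and only if all individuals with $d$ peers are reflected and their vectors $\gamma_i$ are collinear.*

*Proof.* In Appendix A.3.

Part a resembles the friends-of-friends condition of Bramoullé, Djebbari and Fortin (2009). Here, however, the friend of a friend may be $i$ herself. Complete groups are therefore covered.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold.*

**a.** *If everyone has $d\ge2$ peers and the entries of $\beta_d$ are not all equal, the network and $\beta_d$ are identified.*

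**b.** *Under the opening assumptions of Theorem 2, let the network be connected and known to be undirected. Then the network is identified. All coefficients are identified if and only if the network is not a star.*

*Proof.* In Appendix A.3.

### 3.4 Comparison to the Mean and the Median

In the linear-in-means model, $V$ is the space of all linear functions. By Lemma 1, every network and every stable linear-in-means coefficient is then compatible with the data. Corollary 1a thus gives a dichotomy when everyone has the same number of peers. Equal weights identify neither the network nor the coefficients, and all other weights identify both.

The linear-in-median model can violate Assumption 3. The median of $2k+2$ numbers is the average of their leave-one-out medians, so sizes $2k+1$ and $2k+2$ have the same order.

Theorem 1a can then fail. Let $N_5=\{1,2,3,4\}$ and $N_j=N_5\setminus\{j\}$ for $j\le3$. With coefficient $\beta$ on the median,
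$$F_5-\tfrac14(F_1+F_2+F_3)=y_5-\tfrac14(y_1+y_2+y_3)-\tfrac\beta4\operatorname{med}(y_1,y_2,y_3)$$
is admissible and omits individual 4. Reciprocated links prevent this.

**Proposition 1.** *Suppose that Assumption 2 holds, the network is undirected, and everyone has at least three peers. In the linear-in-median model with $0<|\beta|<1$, $F_i$ is the only admissible equation for each $i$.*

*Proof.* In Appendix A.4.

### 3.5 Estimation

Fix a wall, and put $e=(e_j-e_k)/2$, where $e_j$ is the $j$-th unit vector. Write $y=z+te$ and $v_w=\tau e+\xi$, with $z,\xi\in H_w$. For $z\in w$, let $p_\pm(z)$ and $\dot p_\pm(z)$ be the limits, as $t\to0\pm$, of the outcome density $p(z+te)$ and of its derivative in $t$. The proof of Lemma 1 shows that $|\tau|<1$ and
$$p_--p_+=\tau\,(p_++p_-),\qquad \frac{1+\tau}{1-\tau}\,\dot p_+-\frac{1-\tau}{1+\tau}\,\dot p_-=-\xi^\top\nabla_z(p_++p_-).\tag{4}$$

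Integrating these identities along the wall leaves only one dimension to smooth. Fix a nonzero smooth $\chi\ge0$ with compact support in $w$. Let $\psi_\omega(z)=\chi(z)\exp(\omega^\top z)$ for $\omega$ in the unit ball $\Omega$ of $H_w$, and normalize $dz$ so that $dy=dz\,dt$. Integration by parts gives
$$\tau=\frac{\int(p_--p_+)\chi}{\int(p_++p_-)\chi},\qquad Y(\omega)=\xi^\top X(\omega),\tag{5}$$
where
$$X(\omega)=\int(p_++p_-)\nabla\psi_\omega,\qquad Y(\omega)=\frac{1+\tau}{1-\tau}\int\dot p_+\psi_\omega-\frac{1-\tau}{1+\tau}\int\dot p_-\psi_\omega .$$

Let $s\ge2$ be an integer, $h=m^{-1/(2s+1)}$, and $\bar b<1$. Take bounded kernels $K_0,K_1$ supported on $[0,1]$, with $\int u^lK_a(u)\,du=1\{l=a\}$ for $0\le l<s$. The estimator has three steps.

1. On each wall, write $y^g=z^g+t^ge$. Estimate each integral of the form $\int p_\pm\psi$ or $\int\dot p_\pm\psi$ by, respectively,
$$\frac1{mh}\sum_{g=1}^m\psi(z^g)K_0(\pm t^g/h),\qquad \pm\frac1{mh^2}\sum_{g=1}^m\psi(z^g)K_1(\pm t^g/h).$$
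2. Compute $\hat\tau$ from (5), and $\hat\xi$ by least squares of $\hat Y$ on $\hat X$ in $L^2(\Omega)$. Set $\hat v_w=\hat\tau e+\hat\xi$.
3. For $G=y_i-\phi(b,T)$, let $\hat Q_i(T,b)$ be the Euclidean norm, over walls, of $G^w(\hat v_w)+\kappa_w(G)$. Let $\hat N_i$ be a smallest set $T\not\ni i$ with $\min_{\|b\|_1\le\bar b}\hat Q_i(T,b)\le1/\log m$, and let $\hat b_i$ be a minimizer for that set.

If a step is undefined, the output is arbitrary. For each $T$, the last step is a constrained linear least squares problem.

Let $\|\cdot\|_{C^s}$ be the largest sup norm of the derivatives of orders $0,\dots,s$. Given a structure with parameters $(\beta^0,f^0)$, let $\mathcal N_\eta$ contain all coefficients and densities, on the same network, with $\|\beta-\beta^0\|\le\eta$ and $\|f-f^0\|_{C^s}\le\eta$. Put $\epsilon_m=m^{-(s-1)/(2s+1)}$.

**Theorem 3.** *Suppose that $(\beta^0,f^0)$ satisfies Assumptions 1–3, $\max_d\|\beta^0_d\|_1<\bar b$, and $\|f^0\|_{C^s}<\infty$. Let $d_i\ge2$, let $\eta>0$ be small enough, and let $m\to\infty$ with $n$ fixed.*

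**a.** *Uniformly over $\mathcal N_\eta$, $\Pr(\hat N_i=N_i)\to1$. If $D_i=\{0\}$ at $\beta^0$, as holds when $i$ meets the conditions of Theorem 2a, then $\hat b_i-\beta_{d_i}=O_p(\epsilon_m)$ uniformly over $\mathcal N_\eta$.*

**b.** *If the network is complete and $f^0$ is standard normal, there is $c>0$ such that, for all large $m$, every estimator $\tilde\beta$ satisfies*
$$\sup_{\mathcal N_\eta}\Pr\big(\|\tilde\beta-\beta\|\ge c\,\epsilon_m\big)\ge\tfrac14 .$$
*This holds even if the network is known.*

*Proof.* In Appendix A.5.

## 4. Conclusion

With smooth types and generic stable coefficients, rank dependence reveals the peer group of everyone with at least two peers, whatever the dependence among types. When the effect of a sole peer is positive, it also reveals their coefficients, except in the reflected configurations of Theorem 2.

The results rely on continuous outcomes measured without error, so they do not apply directly to discrete survey responses such as those in Add Health. The exponent in Theorem 3 does not depend on $n$, but the constants do. The estimator uses all $n!(n-1)/2$ walls and is suited only to small networks observed many times. We have proved its rate optimal only for complete groups.

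# APPENDIX

## A. Proofs

### A.1 Proof for Lemma 1

**Part a.** Fix a wall and drop its subscript. On the two adjacent chambers,
$$F(y)=M\big(y-v|t(y)|\big).$$
The Jacobian determinant on the side $\pm t>0$ is $(1\mp\tau)\det M$, where $\tau=t(v)$. Both Jacobians and $M$ have the form $I-B$ with absolute row sums of $B$ below one. Their determinants are therefore positive, and $|\tau|<1$.

Put $q(x)=f(Mx)\det M$. For $z\in w$ and small $\pm t>0$, the change of variables formula gives
$$p(z+te)=(1\mp\tau)\,q\big(z+t[(1\mp\tau)e\mp\xi]\big).\tag{6}$$
This version of $p$ is continuous on each chamber, so the distribution of $y$ determines it there. From (6),
$$p_\pm=(1\mp\tau)q,\qquad \dot p_\pm=(1\mp\tau)\big[(1\mp\tau)\partial_eq\mp\partial_\xi q\big].$$
Hence $p_++p_-=2q$, and (4) follows by substitution. So far we have used only stability and the continuous differentiability of $f$.

By Assumption 2, $q$ is constant on no segment. It is thus not identically zero on $w$, and the first identity in (4) determines $\tau$. If $\xi\ne\xi'$ in $H_w$ both solved the second identity, then $\partial_{\xi-\xi'}q=0$ on $w$, making $q$ constant on a segment. So (4) determines $v$.

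**Part b.** Condition (2) is linear in $G$. It holds for each $F_i$ because $M_wv_w=u_w$.

Conversely, let $G$ satisfy (2). On each chamber, $F$ is an invertible linear map, so $G=c^\top F$ there for a unique vector $c$. On the two chambers adjacent to $w$, (2) gives
$$G(y)=G^w\big(y-v_w|t(y)|\big)=G^w\big(M_w^{-1}F(y)\big).$$
These chambers therefore share the same $c$. Adjacent transpositions connect all orderings, so $G\in V$.

**Part c.** A candidate system $F'$ is a bijection, by the contraction principle. Suppose that it generates the distribution of $y$ from a continuously differentiable density. Its kink vectors then solve (4), so they equal the $v_w$. Each $F'_i$ therefore satisfies (2) and lies in $V$.

Conversely, suppose that $F'=LF$ for a matrix $L$. Since $F'$ is onto, $L$ is invertible. The types $L\alpha$ satisfy Assumption 2 and produce the same outcomes. ∎

### A.2 Proof for Theorem 1

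Let $J_R$ be the set of individuals of order $R$. Let $P_{jk}=1$ if $N_j=\{k\}$, and $P_{jk}=0$ otherwise. If nobody has exactly one peer, read $\beta_{1,1}P$ as zero.

**Lemma 2.** *Suppose that everyone with at least two peers has order at least two, and that individuals of the same order $R\ge2$ share the coefficients $\theta_1,\dots,\theta_R$. (Assumption 3 implies this.) Let*
$$\sum_jc_jF_j=\iota\,y_i-\phi(b,T),\qquad\iota\in\{0,1\}.$$
*Then, for $R\ge2$ and $1\le r\le R$,*
$$\sum_{j\in J_R}c_jU_r(N_j)=\Big(\sum_{j\in J_R}c_j\Big)U_r(T).\tag{7}$$
*Moreover, for some $\lambda\in\mathbb R$,*
$$\phi(b,T)=\sum_{j:\,d_j\ge2}c_j\phi_j-\lambda\sum_{\ell\in T}y_\ell,\qquad (I-\beta_{1,1}P^\top)c=\iota\,e_i+\lambda\mathbf 1_T.\tag{8}$$

*Proof.* The hypothesis can be rewritten as
$$\sum_{R\ge2}\sum_{j\in J_R}c_j\phi_j-\phi(b,T)=c^\top(I-\beta_{1,1}P)y-\iota\,y_i.\tag{9}$$
We prove (7) by downward induction on $R$, skipping empty classes. If (7) holds for an order $R'$, then $\sum_{j\in J_{R'}}c_j\phi_j\in\mathcal S(T)$, because the members of $J_{R'}$ share their coefficients.

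Assume (7) for all orders above $R$, and collect the terms $\min_S$ with $|S|=R$ in (9). Lower orders and the linear right side contribute none. Higher orders and $\phi(b,T)$ contribute a multiple of $U_R(T)$. Since $\theta_R\ne0$,
$$\sum_{j\in J_R}c_jU_R(N_j)=\mu\,U_R(T)$$
for some $\mu$, which we take to be zero if $|T|<R$. Evaluating at $y=\mathbf 1$ gives $\mu=\sum_{j\in J_R}c_j$. The linear map $\min_S\mapsto U_r(S)$, defined for $|S|=R$, sends $U_R(N)$ to $U_r(N)$ whenever $|N|\ge R$. Applying it proves (7).

The left side of (9) now belongs to $\mathcal S(T)$, and the right side is linear. A linear member of $\mathcal S(T)$ is a multiple of $\sum_{\ell\in T}y_\ell$. This gives (8). ∎

We record two consequences. Under Assumption 3, all members of $J_R$ have the same number of peers when $R\ge2$. The coefficient of $y_a$ in (7), with $r=1$, therefore gives
$$\sum_{j:\ d_j=d,\ a\in N_j}c_j=0\qquad\text{for all }a\notin T\text{ and }d\ge2.\tag{10}$$
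Next, put $\nu=(I-\beta_{1,1}P^\top)^{-1}\mathbf 1_T$. From $\nu=\mathbf 1_T+\beta_{1,1}P^\top\nu$ we get $\|\nu\|_1\le|T|+\sum_{j:d_j=1}|\nu_j|$. Hence
$$\sum_{j:\,d_j\ge2}|\nu_j|\le|T|.\tag{11}$$

**Part a.** Write the admissible equation as $\sum_jc_jF_j$. Row $i$ of $P$ is zero, so (8) gives $c=e_i+\lambda\nu$. Suppose that $a\in N_i\setminus T$, and let
$$J=\{j:d_j=d_i,\ a\in N_j\}.$$
This set contains $i$. By (10), $\sum_{j\in J}c_j=0$, that is, $\lambda\sum_{j\in J}\nu_j=-1$.

Evaluate the first identity in (8) at $y=\mathbf 1$. The members of $J$ share the value $\phi_j(\mathbf 1)$, so their terms cancel. For the other individuals, $c_j=\lambda\nu_j$ and $|\phi_j(\mathbf 1)|<1$. Using (11),
$$\Big|\sum_kb_k\Big|\ \ge\ |\lambda|\Big(|T|-\sum_{j\notin J,\ d_j\ge2}|\nu_j|\Big)\ \ge\ |\lambda|\sum_{j\in J}|\nu_j|\ \ge\ 1 .$$
This contradicts $\|b\|_1<1$.

**Part b.** Take another structure that satisfies Assumptions 1–3 and generates the same distribution, with peer groups $N_i'$. If $d_i\ge2$, Lemma 1 and part a give $N_i\subseteq N'_i$. Then $|N'_i|\ge2$, and exchanging the two structures gives $N'_i\subseteq N_i$. The same argument applies if we start from $|N_i'|\ge2$.

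**Part c.** Here $c=e_i+\lambda\mathbf 1_T$, and $N_i\subseteq T$ by part a. The cycle through $i$ enters $T$ and returns to $i\notin T$. So some $j\in T$ has a peer $a\notin T$, and $d_j\ge2$. Since $a\notin N_i$, the sum in (10) for $d=d_j$ equals $\lambda$ times a positive integer. Thus $\lambda=0$ and $c=e_i$. ∎

### A.3 Proofs for Theorem 2 and Corollary 1

By Theorem 1b and Lemma 1, any structure that satisfies Assumptions 1–3 and generates the same distribution has
$$\beta'_d-\beta_d\in\bigcap_{i:\,d_i=d}D_i\qquad\text{for }d\ge2.\tag{12}$$
Fix $i$ with $d_i\ge1$, and set $T=N_i$. Expanding $\nu$ as a Neumann series gives $\nu\ge\mathbf 1_{N_i}$ and
$$\nu_j=\sum_{\ell\in N_i:\ k(\ell)=j}\beta_{1,1}^{\rho_\ell}\qquad\text{if }d_j\ge2.$$
Thus $\sum_j\nu_jF_j$ is the function $\Gamma_i$ defined by (3). It is nonzero because the $F_j$ are linearly independent.

If $b\in D_i$, Lemma 2 with $\iota=0$ gives $c=\lambda\nu$, so $\phi(b,N_i)$ is a multiple of $\Gamma_i$. Hence $D_i$ is a line if $\Gamma_i\in\mathcal S(N_i)$, and is $\{0\}$ otherwise.

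**Theorem 2a.** Let $b\in D_i$ and take $a\in N_j\setminus N_i$. Equation (10) for the size $d_j$ says that $\lambda$ times a sum of entries of $\nu$ is zero. These entries are nonnegative and include $\nu_j\ge1$. So $\lambda=0$ and $D_i=\{0\}$, and (12) proves the claim. This argument also gives $D_i=\{0\}$ when $d_i=1$.

**Theorem 2b.** If $i$ is reflected, then $D_i$ is spanned by $\gamma_i$. Conversely, let $d_i\ge2$ and $\Gamma_i\in\mathcal S(N_i)$. Each size $R\ge2$ now has order $R$. Equation (7), with $c=\nu$ and $r=R$, shows that
$$\sum_{\ell\in N_i:\ |N^*_\ell|=R}\beta_{1,1}^{\rho_\ell}\,\min\nolimits_{N^*_\ell}$$
is a multiple of $U_R(N_i)$.

All weights in this sum are positive. If it is nonempty, its sets are therefore exactly the $R$-element subsets of $N_i$, each with the same total weight. At most $d_i$ sets are available, and $\binom{d_i}{R}>d_i$ for $2\le R\le d_i-2$. So only $R=d_i-1$ and $R=d_i$ can occur. If $R=d_i-1$ occurs, it uses all $d_i$ peers, with equal $\rho_\ell$. Otherwise every nonempty $N^*_\ell$ equals $N_i$. In both cases $i$ is reflected.

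The intersection in (12) is thus nonzero exactly under the stated condition. In that case, move $\beta_d$ slightly in the common direction. Stability and $\Delta_d\ne0$ persist, and every equation stays admissible. By the proof of Lemma 1c, the new coefficients generate the same distribution from types that satisfy Assumption 2. ∎

**Corollary 1a.** Assumption 3 holds. If $j\in N_i$, then $N_j$ has $d$ members and excludes $j$, so $N_j\not\subseteq N_i$. Theorems 1b and 2a apply.

**Corollary 1b.** Since $n\ge3$, every individual with one peer is linked to somebody with at least two. Theorem 1b identifies that link from its other end, and shows that the individual has no second link. So the network is identified.

If the network is not a star, every $i$ has a peer $j$ with $d_j\ge2$, and $i\in N_j\setminus N_i$. Thus $D_i=\{0\}$ for all $i$, including those with one peer.

In a star, the center $i$ has $N^*_\ell=N_i$ for all $\ell\in N_i$, so $D_i\ne\{0\}$. No other individual has $d_i$ peers. A small move of $\beta_{d_i}$ along $D_i$ preserves stability and unequal weights, and so gives an equivalent structure. ∎

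### A.4 Proof for Proposition 1

Size $2k+1$ has order $2k+1$, because $\Delta_{2k+1}=(-1)^k\binom{2k}{k}\beta$. By the leave-one-out identity, size $2k+2$ has the same order and the same coefficients $\theta_r$. So Lemma 2 applies, and an admissible equation $G=y_i-\phi(b,T)$ has $c=e_i+\lambda\mathbf 1_T$.

Suppose that $\lambda\neq0$ and $T\ne\emptyset$. Stability of $G$ gives $0<G(\mathbf 1)=(1-\beta)(1+\lambda|T|)$. Summing (7) over $R$, with $r=1$, gives
$$U_1(N_i)+\lambda\sum_{j\in T}U_1(N_j)=(1+\lambda|T|)\,U_1(T).$$
The coefficient of $y_i$ shows that no member of $T$ names $i$. Links are undirected, so $T\cap N_i=\emptyset$. The coefficient of $y_a$ then gives $\lambda<0$ for $a\in N_i$, and $\lambda>0$ for $a\in T$. This contradiction shows that $c=e_i$. ∎

### A.5 Proof for Theorem 3

Throughout, $C$ denotes constants that do not depend on $m$ or on the member of $\mathcal N_\eta$.

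**Part a.** Identities (5) and (6) hold throughout $\mathcal N_\eta$. Let $\psi$ be $\psi_\omega$ or a coordinate of $\nabla\psi_\omega$. These functions are uniformly bounded and supported in one compact subset of $w$. By (6), the function $t\mapsto\int\psi(z)p(z+te)\,dz$ has $s$ uniformly bounded derivatives on each side of zero, in a fixed neighborhood.

Taylor's theorem and the kernel moments bound the two biases in Step 1 by $Ch^s$ and $Ch^{s-1}$. The density $p$ is bounded, so the variances are at most $C/(mh)$ and $C/(mh^3)$. All mean squared errors are therefore at most $C\epsilon_m^2$, uniformly in $\omega$.

At $(\beta^0,f^0)$, the denominator in (5) is $2\int\chi q>0$, and $|\tau|<1$. The matrix $\int_\Omega XX^\top d\omega$ is positive definite on $H_w$. Indeed, if $u\in H_w$ and $u^\top X\equiv0$, then $\int\chi\exp(\omega^\top z)\,\partial_uq\,dz=0$ on $\Omega$. All moments of the continuous, compactly supported function $\chi\,\partial_uq$ then vanish, so that function is zero. Assumption 2 forces $u=0$.

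By continuity, these three conditions hold uniformly on $\mathcal N_\eta$ for small $\eta$. Fubini's theorem and Markov's inequality now give, uniformly,
$$E_m:=\max_w\|\hat v_w-v_w\|=O_p(\epsilon_m).$$

Define $Q_i$ as $\hat Q_i$, with $v_w$ in place of $\hat v_w$. Then $|\hat Q_i-Q_i|\le CE_m$ for all $T$ and all $\|b\|_1\le\bar b$, and $Q_i(N_i,\beta_{d_i})=0$.

At $\beta^0$, Lemma 1b, Theorem 1a and compactness bound $Q_i(T,b)$ away from zero over $T\not\supseteq N_i$ and $\|b\|_1\le\bar b$. The kink vectors are continuous in $\beta$, so such a bound holds on $\mathcal N_\eta$ as well. With probability tending to one uniformly, $N_i$ is accepted in Step 3 and every accepted set contains it. Then $\hat N_i=N_i$.

For $T=N_i$, the residuals in (2) are affine in $b$. By Lemma 1b, their linear part has kernel $D_i$. If $D_i=\{0\}$ at $\beta^0$, then $\|b-\beta_{d_i}\|\le CQ_i(N_i,b)$ on $\mathcal N_\eta$ for small $\eta$. On the event $\hat N_i=N_i$,
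$$Q_i(N_i,\hat b_i)\le\hat Q_i(N_i,\beta_{d_i})+CE_m\le2CE_m ,$$
which proves the rate.

**Part b.** We use a two-point argument. Let $\beta^1$ equal $\beta^0$ with a small $\epsilon>0$ added to its first entry, and let $F^0,F^1$ be the corresponding maps.

On the complete network, $F$ commutes with permutations, so its Jacobian determinant is the same on every chamber. If $y_1\le\dots\le y_n$, then
$$F_{r+1}(y)-F_r(y)=(1+\beta_{r,n-1})(y_{r+1}-y_r).$$
Hence $F$ maps each chamber onto itself. The map $\Psi=F^0\circ(F^1)^{-1}$ is therefore continuous and linear on each chamber, with matrices $I+O(\epsilon)$ and a common determinant $\vartheta$. Under $\beta^1$, the type density $f^*=\vartheta\,f^0\circ\Psi$ gives exactly the outcome distribution of $(\beta^0,f^0)$. This density is continuous but may have kinks, which we now smooth.

Put $\delta=\sqrt{f^*}-\sqrt{f^0}$. This function is continuous, and on each chamber
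$$|\delta(x)|+\|\nabla\delta(x)\|+\|\nabla^2\delta(x)\|\le C\epsilon\exp(-\|x\|^2/8).$$
Let $\delta_h$ be its convolution with a fixed smooth, even probability density on the unit ball, rescaled to radius $h$.

At points farther than $h$ from every tie hyperplane, a second-order expansion gives $|\delta_h-\delta|\le C\epsilon h^2\exp(-\|x\|^2/16)$. On the remaining slabs, which have width $2h$, the gradient bound gives $|\delta_h-\delta|\le C\epsilon h\exp(-\|x\|^2/16)$. Also, $\delta$ is bounded by $C\epsilon$ and is $C\epsilon$-Lipschitz. Consequently
$$\|\delta_h-\delta\|_2\le C\epsilon h^{3/2},\qquad\|\delta_h\|_{C^s}\le C\epsilon h^{1-s}.$$

Let $f^1$ be the density proportional to $(\sqrt{f^0}+\delta_h)^2$, and set $\epsilon=2ch^{s-1}=2c\,\epsilon_m$ with $c\le1$. For large $m$, and with $C$ independent of $c$,
$$\|f^1-f^0\|_{C^s}\le Cc,\qquad\big\|\sqrt{f^1}-\sqrt{f^*}\big\|_2\le2\|\delta_h-\delta\|_2\le Cc\,m^{-1/2}.$$
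For small $c$, the pair $(\beta^1,f^1)$ lies in $\mathcal N_\eta$.

Hellinger distance is unchanged by the bijection $F^1$, and its square is subadditive over independent draws. The laws of the sample under $(\beta^0,f^0)$ and $(\beta^1,f^1)$ are thus within total variation distance $Cc$, which is at most $1/2$ for small $c$. The events $\|\tilde\beta-\beta^0\|<c\,\epsilon_m$ and $\|\tilde\beta-\beta^1\|<c\,\epsilon_m$ are disjoint. The two error probabilities therefore sum to at least $1/2$, and one of them is at least $1/4$. ∎
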